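# The Exact Order of the Shift Caused by Arbitrary Unmeasured Confounding in Gaussian Process Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Causal-ICM* combines a randomised trial with a confounded observational study through a Gaussian process prior with correlation $\rho$. Its existing guarantee bounds the shift of the posterior mean at one point, for a fixed trial, when the observational regression lies in the reproducing kernel Hilbert space. We determine the worst-case shift of the average treatment effect with no smoothness assumption on either regression function. Under random sampling of atomless covariates, overlap and finite second moments, its exact order is $\rho\{n^{-1/2}+\omega(n(1-\rho^2))\}$, uniformly in $\rho\in[0,1]$. Here $n$ is the trial size and $\omega$ is an explicit function of the kernel and the target population. If $\omega(t)=O(t^{-1/2})$, then for every fixed confounding bias and $\rho<1$ the shift is negligible against the posterior standard deviation. Otherwise some bias drives the coverage of credible intervals to zero along a subsequence. For the trial population, Matérn kernels and kernels with an intercept fall in the first case. The RBF kernel with Gaussian covariates does so exactly in dimensions $d\le2$. We require kernel smoothness above $d/2$, and this exponent cannot be lowered.

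## 1 Introduction

A method that borrows from observational data is useful for sensitivity analysis only if we know how far confounding can move its answer. Confounding bias is produced by variables that nobody has measured, so a guarantee should assume as little as possible about its shape.

*Causal-ICM* (Dimitriou et al., 2026a) models the trial and observational regressions as Gaussian processes with correlation $\rho$. Dimitriou et al. (2026b, Proposition 3.4) prove that, as the observational study grows, it shifts the posterior mean at a point by $O_P(\rho\sqrt V)$, where $V$ is the trial-only posterior variance. They assume that the observational regression lies in the reproducing kernel Hilbert space (RKHS). For the radial basis function (RBF) kernel, this requires it to be analytic and excludes even a non-zero constant (Steinwart et al., 2006). The trial is held fixed, and the constant in their bound typically grows like the square root of its size.

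Related guarantees also rely on the RKHS or are computed under the working model. Qian et al. (2026) bound the bias of Gaussian process borrowing in platform trials by RKHS norms. Asiaee and Pal (2026) bound the information that a biased source can contribute. Chai (2009) and Ashton and Sollich (2012) study multi-task learning curves under the prior.

The closest single-study result is that of Hirshberg et al. (2019). They prove that averaged kernel ridge regression is efficient when the regression lies in the RKHS, under essentially our condition on the kernel. Their footnote 4 suggests that smooth weights can compensate for a rough regression, a trade-off familiar for series estimators (Newey and Robins, 2018). We build on that idea. Tuo and Zou (2024) treat general linear functionals of kernel ridge regression, and Ray and van der Vaart (2020) prove Bernstein–von Mises theorems under smoothness of the regression.

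This paper removes the smoothness assumption and lets the trial grow. We prove (1) a necessary and sufficient replacement for the RKHS condition with a fixed trial, which contains the earlier proposition; (2) matching upper and lower bounds for the worst-case shift of the average treatment effect (ATE), uniform in the trial size and in $\rho$; and (3) a necessary and sufficient condition for that shift to be $o_P(\rho\sqrt V)$ under every square-integrable confounding bias.

Section 2 gives the assumptions and Section 3 the main results. Section 4 applies them to specific kernels, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Notation, Assumptions, and Identification

We condition on treatment assignments and work in one arm. The arm has trial data $\mathcal D_{\mathrm e}=(X_{\mathrm e},y_{\mathrm e})$ of size $n$ and observational data $\mathcal D_{\mathrm o}=(X_{\mathrm o},y_{\mathrm o})$ of size $N$. The covariate laws on $\mathbb R^d$ are $P$ and $Q$, and the true regressions are $\mu_{\mathrm e}$ and $\mu_{\mathrm o}$. The target population has a bounded density $\alpha$ with respect to $P$, and
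$$\psi(f)=\int f\alpha\,dP .$$
Under simple randomisation, the trial population corresponds to $\alpha\equiv1$. We write $\|\cdot\|$ for the $L^2$ norm under the trial law and $|\cdot|$ for the Euclidean norm. The kernel $k$ is continuous, satisfies $k(x,x)\le\kappa^2$, and has RKHS $\mathcal H$.

**A1** *Sampling*: the two samples are independent, each is i.i.d., and $\mathbb E Y^2\le M^2$ in both.

**A2** *Overlap*: $Q\ge\eta P$ for some $\eta>0$, and $\mathcal H$ is dense in $L^2(Q)$.

**A3** *Kernel*: $\mathcal H$ is dense in $L^2(P)$, and one of the following holds.

- (a) $P$ is supported in a closed cube, on which $\mathcal H$ embeds continuously in the Hölder space $C^\nu$ for some $\nu>d/2$.
- (b) $P=\mathcal N(0,I_d)$, $k$ is an isotropic RBF kernel, and $\alpha\equiv1$.

Case (a) allows any covariate law with bounded support, including laws with discrete coordinates. It covers RBF kernels and Matérn kernels of smoothness above $d/2$, with or without an added constant. For these kernels the density requirements hold for every law (Sriperumbudur et al., 2011).

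Under the identifying assumptions of Dimitriou et al. (2026b), $\psi(\mu_{\mathrm e})$ is the mean potential outcome in the target population and $\mu_{\mathrm o}-\mu_{\mathrm e}$ is the confounding bias. Those assumptions allow any $\mu_{\mathrm o}$. For the treated arm of the observational study, take $\mathbb P(A=1\mid X)=1/2$ and $Y(1)=\mu_{\mathrm o}(X)+U$. Given $(X,A)$, let $U$ be normal with fixed variance and mean $2(1-A)\{\mu_{\mathrm e}(X)-\mu_{\mathrm o}(X)\}$. Then the causal surface is $\mu_{\mathrm e}$ and the observed regression is $\mu_{\mathrm o}$.

The ATE is the difference between two independently fitted arms. Our upper bounds add over the arms, and our lower bounds need to perturb only one of them.

## 3 Methodology

### 3.1 Preliminaries: *Causal-ICM*

The working model gives the two regressions a centred Gaussian process prior $(f_{\mathrm e},f_{\mathrm o})$. Each component has covariance $k$, and the cross-covariance is $\rho k$. The working noise is $\mathcal N(0,\sigma^2)$.

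Let $m(\rho)$ and $V(\rho)$ be the posterior mean and variance of $\psi(f_{\mathrm e})$. The observational shift is
$$C(\rho)=m(\rho)-m(0).$$
Define $m(x;\rho)$, $V(x;\rho)$ and $C(x;\rho)$ in the same way for $f_{\mathrm e}(x)$. Expectations below refer to the true sampling law.

Let $m_{\mathrm o}$ and $k_{\mathrm o}$ be the posterior mean and covariance of $f_{\mathrm o}$ given $\mathcal D_{\mathrm o}$ alone. We condition on the observational data first, as in autoregressive co-kriging (Kennedy and O'Hagan, 2000):
$$f_{\mathrm e}\mid\mathcal D_{\mathrm o}\sim\mathcal{GP}(\rho m_{\mathrm o},k_\rho),\qquad k_\rho=(1-\rho^2)k+\rho^2k_{\mathrm o}.\tag{1}$$
Data fusion is thus a single-study regression whose prior is independent of the trial.

### 3.2 Data Fusion with a Fixed Trial

We begin in the setting of the earlier result, where the designs are arbitrary.

**Proposition 3.1 (Pointwise shift).** *For all data, all $x_*$ and all $\rho\in[0,1]$,*
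$$|C(x_*;\rho)|\le\rho|m_{\mathrm o}(x_*)|+\rho\,\sigma^{-1}\sqrt{V(x_*;0)}\,\bigl\{|m_{\mathrm o}(X_{\mathrm e})|+|y_{\mathrm e}|\bigr\}.\tag{2}$$

*(i) Fix the trial and $\rho>0$. Over any family of observational studies, the shift is bounded in probability at $x_*$ and at all trial covariates if and only if $m_{\mathrm o}$ is.*

*(ii) The latter holds uniformly over designs if $\mu_{\mathrm o}\in\mathcal H$ and, given the design, the errors are centred and uncorrelated with bounded variance.*

*(iii) Under A1 and A2 alone, let $n$ be fixed and let $x_*\sim P$ be drawn independently. Then $\sup_{0<\rho\le1}|C(x_*;\rho)|/\rho=O_P(\sqrt{V(x_*;0)})$ as $N\to\infty$, under the joint law of both samples and $x_*$.*

*Proof.* See Appendix B.1. ∎

Parts (i) and (ii) recover Proposition 3.4 of Dimitriou et al. (2026b). Part (iii) shows that the RKHS assumption can be dropped when the covariates are sampled.

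### 3.3 Data Fusion with a Growing Trial

Define the operator $T$ on $L^2(P)$ by $Tf=\int k(\cdot,x)f(x)\,dP(x)$, and put
$$e_t=(I+t\sigma^{-2}T)^{-1}\alpha,\qquad \omega(t)=\|e_t\|\qquad(t\ge0).$$
Thus $\omega(t)$ is the error of the population ridge approximation to the target density at sample size $t$. It does not involve the outcomes. It decreases from $\|\alpha\|$ to zero, while $t\omega(t)$ increases.

Let $\mathcal M$ be the set of pairs of sampling laws that satisfy A1 and A2, for given $P$, $M>0$ and $\eta\in(0,1]$.

**Theorem 3.2 (Exact order of the observational shift).** *Suppose A3 holds. There is a constant $K$ such that, for all $n\ge2$ and all $\rho\in[0,1]$,*
$$\sup_{N\ge n}\ \sup_{\mathcal M}\ \mathbb E|C(\rho)|\ \le\ K\rho\,\bigl\{n^{-1/2}+\omega\bigl(n(1-\rho^2)\bigr)\bigr\}.\tag{3}$$
*If $P$ has no atoms, the reverse inequality holds with $K^{-1}$ in place of $K$, for all $n\ge n_0$ and all $\rho\in[0,1]$. The constants $K$ and $n_0$ depend only on $k,\sigma,P,\alpha,M$ and $\eta$.*

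*Proof.* See Appendix B.2. ∎

The first term comes from chance imbalance of the observational regression in the trial. The second is the part of the bias that the trial fails to correct. For that correction, the effective size of the trial is $n(1-\rho^2)$.

In the atomless case, the worst-case shift along a sequence $\rho_n$ therefore vanishes if and only if $n(1-\rho_n)\to\infty$. This is consistent with the PIONEER 6 curves of Dimitriou et al. (2026b), which move mainly between $\rho=0.99$ and $\rho=1$.

### 3.4 Negligible Shifts and Coverage

The least favourable law in (3) may change with $n$. For a fixed law there is a dichotomy.

**Theorem 3.3 (When every confounding bias is harmless).** *Suppose A3 holds. For every $\rho_0<1$, $nV(\rho)\to\sigma^2\|\alpha\|^2$ in probability, uniformly in $\rho\le\rho_0$ and in the observational design.*

*(i) Suppose $\sup_t t\,\omega(t)^2<\infty$. For every pair of laws satisfying A1 and A2, and every $\rho_0<1$,*
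$$\sup_{N\ge n}\ \mathbb E\sup_{0<\rho\le\rho_0}\frac{|C(\rho)|}{\rho}=o(n^{-1/2}),$$
$$\sup_{N\ge n}\ \mathbb E\sup_{0\le\rho\le\rho_0}\Bigl|m(\rho)-\psi(\mu_{\mathrm e})-\frac1n\sum_{i=1}^n\alpha(X_i)\{Y_i-\mu_{\mathrm e}(X_i)\}\Bigr|=o(n^{-1/2}),$$
*where the sum is over the trial.*

*(ii) Suppose $\sup_t t\,\omega(t)^2=\infty$. Fix $\rho\in(0,1)$ and any trial law with $\mathbb EY^2<\infty$. Let the observational study have $Q=P$ and independent $\mathcal N(0,\sigma^2)$ errors. For every $\mu_{\mathrm o}$ in a dense $G_\delta$ subset of $L^2(P)$, there are sample sizes $N_j\ge n_j\to\infty$ along which $|C(\rho)|/\sqrt{V(0)}\to\infty$ in probability. Along the same sequence, the coverage of every fixed-level central credible interval for $\psi(\mu_{\mathrm e})$ tends to zero.*

*Proof.* See Appendix B.3. ∎

In case (i), the whole sensitivity curve on $[0,\rho_0]$ agrees to first order with the trial-only analysis. If the trial has conditional variance $\sigma^2$, the central limit theorem gives asymptotically nominal coverage. This remains true when $\rho\le\rho_0$ is chosen from the data by any rule. Neither regression needs to be continuous.

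## 4 Results for Specific Kernels

### 4.1 Matérn and RBF Kernels

We now evaluate the criterion when the target is the trial population.

**Proposition 4.1 (The function $\omega$).** *Let $\alpha\equiv1$.*

*(i) If $k$ is a kernel plus a positive constant, or if $k$ is Matérn and $P$ has bounded support, then $\sup_t t\,\omega(t)^2<\infty$.*

*(ii) If $k$ is an isotropic RBF kernel and $P=\mathcal N(0,I_d)$, then $\omega(t)^2\asymp\{\log(2+t)\}^{d/2-1}/(1+t)$.*

*(iii) If $k$ is an isotropic RBF kernel and $P$ is at least a positive multiple of the uniform law on some cube of dimension three or more, then $\sup_t t\,\omega(t)^2=\infty$.*

*Proof.* See Appendix B.4. ∎

Take the RBF kernel, Gaussian covariates and a fixed $\rho\in(0,1)$. In units of the posterior standard deviation, the worst-case shift has exact order
$$\max\{1,(\log n)^{(d-2)/4}\}.$$
Every confounding bias is harmless when $d\le2$, and some biases destroy coverage when $d\ge3$. By (iii), the failure also occurs with bounded covariates. There, by (i), adding a constant to the kernel removes it in every dimension.

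### 4.2 Rough Kernels

The smoothness required in A3(a) concerns the prior, which the analyst chooses. It cannot be reduced below $d/2$.

**Proposition 4.2 (Sharpness of the kernel condition).** *Let $0<\nu<d/2$ and $\alpha\equiv1$. There are a law $P$ on a cube and a kernel such that $\mathcal H$ embeds in $C^\nu$, is dense in $L^2(P)$ and contains the constants, but (3) fails for every $\rho\in(0,1)$.*

*Proof.* See Appendix B.5. ∎

## 5 Discussion

How well *Causal-ICM* protects the ATE is determined by how well the kernel represents the target density. This can be examined without any assumption on the shape of the confounding bias. For the trial population and bounded covariates, an intercept in the kernel is enough. The protection has a cost: for fixed $\rho<1$, the observational data give no first-order reduction in the posterior variance of the ATE.

The results have limitations. First, Theorems 3.2 and 3.3 use random sampling and overlap, and only Proposition 3.1 covers arbitrary designs. Second, the prior mean is zero, the hyperparameters are fixed and the target distribution is treated as known. Third, the RBF failure with Gaussian covariates grows only logarithmically and may be small at practical sample sizes. Finally, we have not settled the endpoint $\nu=d/2$, or the RBF kernel for general covariate laws in dimensions one and two.

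## References

Ashton, S. R. F., & Sollich, P. (2012). Learning curves for multi-task Gaussian process regression. arXiv:1211.0439.

Asiaee, A., & Pal, S. (2026). B-CALM: Bias-limited Bayesian borrowing for RCT-anchored treatment effects under covariate mismatch. arXiv:2607.04036.

Chai, K. M. A. (2009). Generalization errors and learning curves for regression with multi-task Gaussian processes. *Advances in Neural Information Processing Systems*, 22.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., & Lehmann, B. (2026a). Causal-ICM: A data fusion framework for heterogeneous treatment effect estimation with multi-task Gaussian processes. *Proceedings of Machine Learning Research*, 323, 248–276.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., & Lehmann, B. (2026b). Bayesian nonparametric sensitivity analysis for unmeasured confounding in data fusion. arXiv:2611.37514.

Hirshberg, D. A., Maleki, A., & Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296, version of January 2019.

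Hsu, D., Kakade, S. M., & Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17(14).

Kennedy, M. C., & O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika*, 87, 1–13.

Lin, S.-B., Guo, X., & Zhou, D.-X. (2017). Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18(92).

Newey, W. K., & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pauwels, E., Bach, F., & Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.

Qian, Y., Du, Y., Zhang, J., Yi, Y., Heagerty, P. J., & Ye, T. (2026). Robust and data-adaptive integration of nonconcurrent data in platform trials via Gaussian processes. arXiv:2605.14222.

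Rasmussen, C. E., & Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Ray, K., & van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Annals of Statistics*, 48, 2999–3020.

Sriperumbudur, B. K., Fukumizu, K., & Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *Journal of Machine Learning Research*, 12, 2389–2410.

Steinwart, I., Hush, D., & Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 4635–4643.

Tuo, R., & Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 1397–1437.

## Appendix A. Auxiliary Results

Dividing the outcomes by $\sigma$ and the kernel by $\sigma^2$, we take $\sigma=1$. The positive constants $K$ and $c$ may change from line to line.

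Let $k_x=k(\cdot,x)$ and let $J:\mathcal H\to L^2(P)$ be the inclusion. Then $T=JJ^*$, and $\Sigma=J^*J=\int k_x\otimes k_x\,dP$. Let $\hat\Sigma$ and $\hat\Sigma_{\mathrm o}$ be the sums of $k_x\otimes k_x$ over the trial and the observational covariates. Put
$$G=I+n\Sigma,\qquad \phi_x=G^{-1/2}k_x,\qquad \Delta=G^{-1/2}(\hat\Sigma-n\Sigma)G^{-1/2},$$
$$h(x)=\|\phi_x\|_{\mathcal H}^2\le\kappa^2,\qquad \delta_n=\sqrt n\,\|h\|,\qquad \|v\|_h^2=\mathbb E\bigl[h(X)|v(X,Y)|^2\bigr].$$
The function $h$ depends on $n$. It is the ridge leverage function (Pauwels et al., 2018). The definitions give
$$\mathbb E[\phi_X\otimes\phi_X]\preceq I/n,\qquad \mathbb E\|\Delta\|_{\rm HS}^2\le\delta_n^2,\qquad f(x)^2\le h(x)\{\|f\|_{\mathcal H}^2+n\|f\|^2\}.\tag{4}$$

Write $\mathbb D_nv=n^{-1}\sum_i\{v(X_i,Y_i)-\mathbb Ev\}$ for a centred trial average. We repeatedly use $\mathbb E|\mathbb D_nv|\le\min\{n^{-1/2}\|v\|,\,2\mathbb E|v|\}$.

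The function $a_t=tJ^*e_t\in\mathcal H$ satisfies $Ja_t=\alpha-e_t$. The spectral theorem gives
$$\|a_t\|_{\mathcal H}^2+t\,\omega(t)^2=\int_0^t\omega(s)^2\,ds.\tag{5}$$

### A.1 Leverage

**Lemma A.1.** *Under A3, $\delta_n\to0$ and $\sup_{0\le t\le n}\|e_t\|_h/\omega(t)\to0$.*

*Proof.* **Step 1. Case (a).** As $n$ increases, $h(x)$ decreases to the squared norm of the projection of $k_x$ on $\ker\Sigma$. This limit is zero on the support of $P$, because functions in $\ker\Sigma$ vanish there. By Dini's theorem, the maximum $\bar h_n$ of $h$ over the support tends to zero. This proves the second claim.

Fix $0<\tau\le\kappa^2$ and take a grid of mesh $c\tau^{1/(2\nu)}$ in the cube. Let $F\subset\mathcal H$ be spanned by the representers of the derivatives of order less than $\nu$ at the grid points. Then $\dim F\le K\tau^{-d/(2\nu)}$. For $c$ small, Taylor's theorem gives $f(x)^2\le\tau\|f\|_{\mathcal H}^2/2$ for all $f\perp F$ and all $x$ in the cube. Hence $\operatorname{dist}(k_x,F)^2\le\tau/2$.

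Let $A=\{h>\tau\}$ and $\Sigma_A=\int_Ak_x\otimes k_x\,dP$. Then
$$\tau nP(A)\le\operatorname{tr}(n\Sigma_AG^{-1})\le\operatorname{tr}\{n\Sigma_A(I+n\Sigma_A)^{-1}\}\le\dim F+\tau nP(A)/2.$$
For the last step, bound the operator by $I$ in the trace over $F$, and by $n\Sigma_A$ in the trace over $F^\perp$. Therefore
$$\delta_n^2=2\int_0^{\bar h_n}\tau nP(h>\tau)\,d\tau\le K\int_0^{\bar h_n}\tau^{-d/(2\nu)}\,d\tau\to0.$$

**Step 2. The function $\omega$ in case (b).** For $d=1$, the eigenvalues of $T$ are $\lambda_j=\lambda_0B^j$, with orthonormal eigenfunctions
$$\varphi_j(x)=(4s)^{1/4}(2^jj!)^{-1/2}\exp\{-(s-\tfrac14)x^2\}\,H_j(\sqrt{2s}\,x).$$
Here $H_j$ is the Hermite polynomial, $s>1/4$ depends on the length scale, and $B=(4s-1)/(4s+1)$ (Rasmussen and Williams, 2006, Section 4.3.1).

The constant function has no odd coefficients. Apply the identity $\int\exp(-x^2)H_{2j}(yx)\,dx=\sqrt\pi\,(2j)!\,(y^2-1)^j/j!$ with $y^2=1+B$. It shows that the squared coefficient on $\varphi_{2j}$ is proportional to $\binom{2j}{j}4^{-j}B^{2j}$.

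In dimension $d$ the eigensystem is the tensor product. The numbers $\binom{2j}j4^{-j}$ have generating function $(1-u)^{-1/2}$, and the coefficients of $(1-u)^{-d/2}$ have order $(j+1)^{d/2-1}$. Hence
$$\omega(t)^2\asymp\sum_{j\ge0}\frac{(j+1)^{d/2-1}B^{2j}}{(1+tB^{2j})^2}\asymp\frac{\{\log(2+t)\}^{d/2-1}}{1+t}.\tag{6}$$
The second comparison holds because $B^{2j}/(1+tB^{2j})^2$ decays geometrically on both sides of the index at which $tB^{2j}\asymp1$.

**Step 3. Leverage in case (b).** For $\theta\in(0,1)$,
$$h=\sum_j\frac{\lambda_j\varphi_j^2}{1+n\lambda_j}\le n^{-\theta}\sum_j\lambda_j^{1-\theta}\varphi_j^2 .$$
The last sum factorises over coordinates. With $u=B^{1-\theta}$, Mehler's formula shows that each factor is proportional to $\exp\{x^2/2-2sx^2(1-u)/(1+u)\}$. This is square-integrable under $\mathcal N(0,1)$ when
$$\frac{1-u}{1+u}>\frac1{8s}=\frac{1-B}{2(1+B)}.$$
The inequality holds at $u=\sqrt B$, since $(1+\sqrt B)^2<2(1+B)$. It therefore holds for some $\theta>1/2$, and $\delta_n=O(n^{1/2-\theta})$.

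Finally, for $t\le n$,
$$\frac{\|e_t\|_h^2}{\omega(t)^2}\le\frac{\|e_t\|_\infty\|h\|}{\omega(t)}\le\frac{(1+\kappa\|a_t\|_{\mathcal H})\,\delta_n}{\sqrt n\,\omega(n)}.$$
By (5) and (6), this is at most $K\delta_n$ times a power of $\log(2+n)$, and so tends to zero. ∎

### A.2 The Empirical Precision Operator

**Lemma A.2.** *Suppose A3 holds. Let $x_1,\dots,x_l$ be i.i.d. from $Q\ge\eta P$, with $l\ge n/3$. Then every moment of*
$$\Bigl\|G^{1/2}\Bigl(I+\sum_{i\le l}k_{x_i}\otimes k_{x_i}\Bigr)^{-1}G^{1/2}\Bigr\|_{\rm op}$$
*is bounded uniformly in $n$, $l$ and $Q$.*

We denote this quantity by $\Gamma$ for the trial and by $\Gamma_{\mathrm o}$ for the observational sample.

*Proof.* We use the matrix Bernstein inequality of Hsu et al. (2012). Let $\Xi_i$ be independent, centred and symmetric, with $\Xi_i\preceq LI$, $\sum\mathbb E\Xi_i^2\preceq vI$ and $\operatorname{tr}\sum\mathbb E\Xi_i^2\le v'$. Then, for $u>0$,
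$$\mathbb P\Bigl\{\lambda_{\max}\Bigl(\sum\Xi_i\Bigr)>\sqrt{2vu}+Lu/3\Bigr\}\le\frac{v'}v\,\frac u{\exp(u)-u-1}.$$
It extends to Hilbert–Schmidt operators by compression to increasing finite-dimensional subspaces.

Let $q=(n/l)\,dP/dQ$, so that $q\le b:=3/\eta$. Put
$$W_i=q(x_i)1\{h(x_i)\le\tau\}\,\phi_{x_i}\otimes\phi_{x_i}.$$
Then $0\preceq W_i\preceq b\tau I$ and $\sum\mathbb EW_i\preceq I$. The inequality applies to $\Xi_i=\mathbb EW_i-W_i$ with $L=v=b\tau$ and $v'=b\delta_n^2$. For $u=1/(12b\tau)$ the threshold is below $1/2$. As $\tau\to0$, the failure probability is $O(\tau^p)$ for every $p$, uniformly in $n$.

Outside the failure event, with $A=\{h>\tau\}$,
$$b\Bigl(I+\sum k_{x_i}\otimes k_{x_i}\Bigr)\succeq I+n(\Sigma-\Sigma_A)-G/2\succeq G/2-\kappa^2\delta_n^2\tau^{-2}I,$$
where we used $nP(A)\le\delta_n^2/\tau^2$. The norm in the lemma is then at most $2(b+\kappa^2\delta_n^2\tau^{-2})$. This tail bound gives all moments. ∎

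### A.3 The Observational Fit

**Lemma A.3.** *Under A1 and A2, $\mathbb E\int m_{\mathrm o}^2\,dQ\le(2+\kappa^2)^2M^2$. As $N\to\infty$, both $\mathbb E\int k_{\mathrm o}(x,x)\,dQ$ and $\mathbb E\int(m_{\mathrm o}-\mu_{\mathrm o})^2\,dQ$ tend to zero.*

*Proof.* The first claim uses the leave-one-out argument of Zhang (2003). Fit $N+1$ observations. Each leave-one-out residual equals the in-sample residual multiplied by one plus a posterior variance, a factor of at most $1+\kappa^2$. The fit minimises the penalised sum of squares. By exchangeability, for a new observation and any $f\in\mathcal H$,
$$\mathbb E\{Y-m_{\mathrm o}(X)\}^2\le(1+\kappa^2)^2\bigl[\mathbb E\{Y-f(X)\}^2+\|f\|_{\mathcal H}^2/(N+1)\bigr].\tag{7}$$
Taking $f=0$ proves the first claim.

For $N\ge L$ we have $k_{\mathrm o}(x,x)\le\langle k_x,(I+L\hat\Sigma_{\mathrm o}/N)^{-1}k_x\rangle$. Put $\Sigma_Q=\int k_x\otimes k_x\,dQ$. By the law of large numbers and bounded convergence, the expected $Q$-integral of the right side tends to $\operatorname{tr}\{\Sigma_Q(I+L\Sigma_Q)^{-1}\}$. This tends to zero as $L\to\infty$, which proves the second claim.

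For the third, write $Y=f(X)+\xi+\xi'$. Here $f\in\mathcal H$, $\xi$ is bounded with $\mathbb E[\xi\mid X]=0$, and $\mathbb E\xi'^2$ is arbitrarily small. The fit is linear in the outcomes. The fit to $f(X)$ converges to $f$ by (7). The fit to $\xi$ has conditional second moment at most $\|\xi\|_\infty^2k_{\mathrm o}(x,x)$ at $x$. The fit to $\xi'$ is small by the first claim, and so is $\mu_{\mathrm o}-f=\mathbb E[\xi'\mid X]$. ∎

### A.4 A Single-Study Expansion

We shall let $\rho$ be complex, so we complexify all spaces. Write $(\cdot,\cdot)$ for the bilinear extension of the real inner product, and call an operator symmetric if it is symmetric for this form. Put $\operatorname{Re}\Lambda=(\Lambda+\Lambda^*)/2$. Recall that $\operatorname{Re}\Lambda\succeq cI$ implies $\|\Lambda^{-1}\|_{\rm op}\le1/c$.

**Lemma A.4.** *Suppose A3 holds and $n\ge2$. Let $\Lambda$ be a fixed bounded symmetric operator on $\mathcal H$ with $\operatorname{Re}\Lambda\succeq I/2$. Let $U$ be a square-integrable function of a trial observation, with $u(X)=\mathbb E[U\mid X]$. Put*
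$$\hat f=(\Lambda+\hat\Sigma)^{-1}\sum_ik_{X_i}U_i,\qquad\Theta=(I+nJ\Lambda^{-1}J^*)^{-1},\qquad e=\Theta\alpha,\qquad r=U-u+\Theta u.$$
*Then $\|\Theta\|_{\rm op}\le1$, $\|r\|\le\|U\|$, and*
$$\psi(\hat f)-\psi(u)=-(e,u)+\mathbb D_n(\alpha r)-\mathbb D_n(er)+\mathrm{Rem},\tag{8}$$
$$\mathbb E|\mathrm{Rem}|\le K\bigl\{\delta_nn^{-1/2}\|r\|+(n^{-1/2}+\|e\|)\,\|r\|_h\bigr\},\tag{9}$$
*where $K$ does not depend on $n$, $\Lambda$ or $U$.*

*Proof.* **Step 1. An exact identity.** The first two claims follow from $\operatorname{Re}\Lambda^{-1}\succeq0$. Let
$$\bar f=n(\Lambda+n\Sigma)^{-1}J^*u,\qquad a=n(\Lambda+n\Sigma)^{-1}J^*\alpha.$$
The Woodbury identity gives $J\bar f=u-\Theta u$ and $Ja=\alpha-e$. Hence $r=U-\bar f(X)$ and $\psi(\bar f)=\psi(u)-(e,u)$.

For a function $v$ of one observation, set $\zeta_i(v)=\phi_{X_i}v_i-\mathbb E[\phi_Xv]$ and $Z(v)=\sum_i\zeta_i(v)$. Put
$$R=G^{1/2}(\Lambda+n\Sigma)^{-1}G^{1/2},\qquad\hat R=G^{1/2}(\Lambda+\hat\Sigma)^{-1}G^{1/2}.$$
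Then $\|R\|_{\rm op}\le2$ and $\|\hat R\|_{\rm op}\le2\Gamma$. Since $\Lambda\bar f=n\mathbb E[k_Xr]$, we have
$$\hat f-\bar f=(\Lambda+\hat\Sigma)^{-1}G^{1/2}Z(r).$$
Also $nJ^*\alpha=(\Lambda+\hat\Sigma)a-G^{1/2}Z(a)$. Pairing these two expressions gives (8), with $\mathrm{Rem}=-n^{-1}(Z(a),\hat RZ(r))$.

We expand the inverse once more, as in the second-order decomposition of Lin et al. (2017). From $\hat R=R-R\Delta\hat R$ and $Z(a)=Z(\alpha)-Z(e)$,
$$n|\mathrm{Rem}|\le|(Z(\alpha),RZ(r))|+2\bigl\{\|\Delta RZ(\alpha)\|_{\mathcal H}+\|Z(e)\|_{\mathcal H}\bigr\}\,\Gamma\|Z(r)\|_{\mathcal H}.\tag{10}$$

**Step 2. The first term of (10).** Hölder's inequality gives
$$\{\mathbb E\|\zeta_1(\alpha)\|_{\mathcal H}^4\}^{1/4}\le K\|h\|^{1/2},\qquad\{\mathbb E\|\zeta_1(r)\|_{\mathcal H}^{4/3}\}^{3/4}\le2\|h\|^{1/2}\|r\|.\tag{11}$$
The diagonal part of the double sum therefore has expected modulus at most $Kn\|h\|\|r\|=K\sqrt n\,\delta_n\|r\|$.

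If $F_{ij}$ is a fixed function of observations $i$ and $j$, centred in each argument, then $\mathbb E|\sum_{i\ne j}F_{ij}|^2\le2n^2\mathbb E|F_{12}|^2$. The same holds for Hilbert-valued $F_{ij}$. By (4), $\zeta_1(\alpha)$ has covariance at most $KI/n$. The off-diagonal part thus has second moment at most $Kn\|r\|_h^2$.

**Step 3. The bound $\mathbb E\|\Delta RZ(\alpha)\|_{\mathcal H}^2\le K\delta_n^2$.** Write $\Delta=\sum_i\Delta_i$, where $\Delta_i$ is the centred version of $\phi_{X_i}\otimes\phi_{X_i}$. Then $\mathbb E\|\Delta_1\|_{\rm HS}^2\le\|h\|^2$.

The off-diagonal part of $\sum_{i,j}\Delta_iR\zeta_j(\alpha)$ has second moment at most $2n^2(K/n)\mathbb E\|\Delta_1R\|_{\rm HS}^2\le K\delta_n^2$. Since $\zeta_1(\alpha)$ is bounded, the diagonal part has variance at most $Kn\|h\|^2=K\delta_n^2$. For its mean, take a unit vector $v$. By (4) and (11),
$$n\bigl|\mathbb E(v,\Delta_1R\zeta_1(\alpha))\bigr|=n\bigl|\mathbb E[(v,\phi_{X_1})(\phi_{X_1},R\zeta_1(\alpha))]\bigr|\le2\sqrt n\,\bigl\{\mathbb E[h(X_1)\|\zeta_1(\alpha)\|_{\mathcal H}^2]\bigr\}^{1/2}\le K\delta_n.$$

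**Step 4. Combine the bounds.** Split the trial into two halves, each of size at least $n/3$, and split $Z(r)$ accordingly. Deleting observations can only increase $\Gamma$. For each half of $Z(r)$, bound $\Gamma$ by its value on the other half, which is independent of it. Lemma A.2 gives
$$\mathbb E[\Gamma^2\|Z(r)\|_{\mathcal H}^2]\le Kn\|r\|_h^2.$$
Also $\mathbb E\|Z(e)\|_{\mathcal H}^2\le n\kappa^2\|e\|^2$, and $\delta_n$ is bounded. The Cauchy–Schwarz inequality in (10) now gives (9). ∎

## Appendix B. Proofs

Put $S=I-(I+\hat\Sigma_{\mathrm o})^{-1}$, so that $S\succeq0$ and $\|S\|_{\rm op}<1$. For complex $|z|\le1$, let $\Lambda_z=(I-z^2S)^{-1}$. The kernel in (1) is $k_\rho(x,x')=(k_x,\Lambda_\rho^{-1}k_{x'})$. Hence the posterior mean function of $f_{\mathrm e}$ is the value at $z=\rho$ of
$$zm_{\mathrm o}+(\Lambda_z+\hat\Sigma)^{-1}\sum_ik_{X_i}\{Y_i-zm_{\mathrm o}(X_i)\}.\tag{12}$$
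A functional with representer $\ell\in\mathcal H$ has posterior variance $(\ell,(\Lambda_\rho+\hat\Sigma)^{-1}\ell)$. For $\rho\in[0,1]$ we have $\Lambda_\rho\succeq I$ and $(1-\rho^2)\Lambda_\rho\preceq I$.

### B.1 Proof of Proposition 3.1

Let $v_\rho=(\Lambda_\rho+\hat\Sigma)^{-1}k_{x_*}$, $w_\rho=v_\rho(X_{\mathrm e})$ and $V_\rho=V(x_*;\rho)$. The bounds on $\Lambda_\rho$ give $(1-\rho^2)V_0\le V_\rho\le V_0$, which is the variance bound of Dimitriou et al. (2026a). By (12),
$$C(x_*;\rho)=\rho m_{\mathrm o}(x_*)-\rho\,w_\rho^\top m_{\mathrm o}(X_{\mathrm e})+(w_\rho-w_0)^\top y_{\mathrm e}.\tag{13}$$
We have $|w_\rho|^2\le V_\rho\le V_0$, and
$$|w_\rho-w_0|^2\le\bigl(v_\rho-v_0,(I+\hat\Sigma)(v_\rho-v_0)\bigr)\le V_\rho-2V_\rho+V_0\le\rho^2V_0.$$
This proves (2) and sufficiency in (i).

For necessity, use
$$y_{\mathrm e}-\rho m_{\mathrm o}(X_{\mathrm e})=\{I+k_\rho(X_{\mathrm e},X_{\mathrm e})\}\{y_{\mathrm e}-m(X_{\mathrm e};\rho)\}.$$
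The matrix has norm at most $1+n\kappa^2$, so $m_{\mathrm o}(X_{\mathrm e})$ is bounded in probability. By (13), so is $m_{\mathrm o}(x_*)$.

For (ii), the conditional mean of $m_{\mathrm o}(x)$ is $(S\mu_{\mathrm o})(x)$, of modulus at most $\kappa\|\mu_{\mathrm o}\|_{\mathcal H}$. Its conditional variance is at most $k_{\mathrm o}(x,x)\le\kappa^2$ times the bound on the error variances.

For (iii), Lemma A.3 and $P\le Q/\eta$ bound $\mathbb E\,m_{\mathrm o}(x_*)^2$ and $\mathbb E|m_{\mathrm o}(X_{\mathrm e})|^2$ uniformly in $N$. The law of $V_0$ does not depend on $N$. Moreover $V_0\ge k(x_*,x_*)/(1+n\kappa^2)$, which is almost surely positive because $\mathcal H$ is dense in $L^2(Q)$. Now apply (2). ∎

### B.2 Proof of Theorem 3.2

**Step 1. Complex correlations.** Let $m(z)$ be $\psi$ applied to (12). Since $\operatorname{Re}\{1/(1-w)\}\ge1/2$ for $|w|<1$, we have $\operatorname{Re}\Lambda_z\succeq I/2$. Thus $m(z)$ is defined for $|z|\le1$ and holomorphic for $|z|<1$.

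Condition on $\mathcal D_{\mathrm o}$ and apply Lemma A.4 with $\Lambda=\Lambda_z$ and $U=Y-zm_{\mathrm o}(X)$. The left side of (8) is then $m(z)-\psi(\mu_{\mathrm e})$. We have
$$J\Lambda_z^{-1}J^*=(1-z^2)T+z^2T_{\mathrm o},\qquad T_{\mathrm o}=J(I+\hat\Sigma_{\mathrm o})^{-1}J^*,$$
and $nT_{\mathrm o}\preceq\Gamma_{\mathrm o}\,nJG^{-1}J^*\preceq\Gamma_{\mathrm o}I$. The resolvent identity gives
$$\Theta=(I-nz^2\Theta T_{\mathrm o})\{I+n(1-z^2)T\}^{-1}.$$
For $\lambda\ge0$ we have $|1+n(1-z^2)\lambda|\ge1+n(1-|z|^2)\lambda$. Hence, for every $f\in L^2(P)$,
$$\|\Theta f\|\le(1+\Gamma_{\mathrm o})\,\bigl\|\{I+n(1-|z|^2)T\}^{-1}f\bigr\|.\tag{14}$$
In particular, $\|e\|\le(1+\Gamma_{\mathrm o})\,\omega(n(1-|z|^2))$.

**Step 2. The upper bound.** By (8) and (9),
$$\mathbb E\bigl[|m(z)-\psi(\mu_{\mathrm e})|\bigm|\mathcal D_{\mathrm o}\bigr]\le K(n^{-1/2}+\|e\|)(M+\|m_{\mathrm o}\|).$$
Lemmas A.2 and A.3, overlap and the Cauchy–Schwarz inequality give
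$$\mathbb E|m(z)-\psi(\mu_{\mathrm e})|\le K\bigl\{n^{-1/2}+\omega\bigl(n(1-|z|^2)\bigr)\bigr\}.$$
For $\rho\ge1/4$, apply this at $z=\rho$ and $z=0$ to obtain (3). For $\rho<1/4$, apply it in Cauchy's formula
$$C(\rho)=\frac\rho{2\pi i}\oint_{|z|=1/2}\frac{m(z)-\psi(\mu_{\mathrm e})}{z(z-\rho)}\,dz,$$
and use $\omega(3n/4)\le\tfrac43\omega(n)\le\tfrac43\omega(n(1-\rho^2))$.

**Step 3. A very large observational study.** Take $Q=P$ and observational outcomes $g(X)$ plus independent centred normal noise. For fixed covariates, noise and trial outcomes, $m(\rho)$ and $C(\rho)$ are affine in $g$. Their common linear part is
$$\mathcal L_{n,N}(g)=\rho\bigl\{\psi(\hat g)-w_N^\top\hat g(X_{\mathrm e})\bigr\},\qquad w_N=\{I+k_\rho(X_{\mathrm e},X_{\mathrm e})\}^{-1}\int k_\rho(X_{\mathrm e},x)\alpha(x)\,dP(x).$$
Here $\hat g$ is the observational fit to the noiseless values $g(X_{\mathrm o})$.

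Let $w$ be defined like $w_N$, with $(1-\rho^2)k$ in place of $k_\rho$. We have $k_{\mathrm o}(x,x')^2\le k_{\mathrm o}(x,x)k_{\mathrm o}(x',x')$. Lemma A.3 therefore shows that, as $N\to\infty$,
$$\mathcal L_{n,N}(g)\to\rho\,\mathcal E_n(g)\ \text{ in probability},\qquad\mathcal E_n(g)=\psi(g)-w^\top g(X_{\mathrm e}).\tag{15}$$

Compare the regressions $\pm Mg/\sqrt2$ with $\|g\|\le1$ and noise variance $M^2/2$. The triangle inequality and Fatou's lemma give
$$\sup_{N\ge n}\sup_{\mathcal M}\mathbb E|C(\rho)|\ge\frac{M\rho}{\sqrt2}\,s_n,\qquad s_n=\sup_{\|g\|\le1}\mathbb E|\mathcal E_n(g)|.\tag{16}$$
This step uses A3 only through the density of $\mathcal H$ in $L^2(P)$.

**Step 4. The lower bound.** If $\rho=1$, then $w=0$ and $s_n=\|\alpha\|=\omega(0)$, which suffices. Let $\rho<1$ and $t=n(1-\rho^2)$. Lemma A.4 with $\Lambda=I/(1-\rho^2)$ and $U=g(X)$ gives
$$\mathcal E_n(g)=(e_t,g)-\mathbb D_n(\alpha r)+\mathbb D_n(e_tr)-\mathrm{Rem},\qquad r=(I+tT)^{-1}g.\tag{17}$$

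If $\|g\|\le1$, the population fit $\bar f$ satisfies $\|\bar f\|_{\mathcal H}^2+n\|\bar f\|^2\le n(J\bar f,g)\le n$. By (4), $\bar f^2\le nh$, and so $\|r\|_h\le\|g\|_h+\delta_n$. By (9),
$$\mathbb E|\mathrm{Rem}|\le K(\|g\|_h+\delta_n)\{n^{-1/2}+\omega(t)\}.\tag{18}$$

First take $g=e_t/\omega(t)$. By Lemma A.1, $\|g\|_h\to0$ uniformly in $t\le n$. Taking expectations in (17) gives
$$s_n\ge\omega(t)-o(1)\{n^{-1/2}+\omega(t)\}.$$

Next, since $P$ has no atoms, there is an orthonormal sequence $g_l$ with values $\pm1$. Each satisfies $\|g_l\|_h^2\le\delta_n/\sqrt n$. For fixed $n$, compactness of $T$ gives $\|r_l-g_l\|\to0$ as $l\to\infty$. The variables $\alpha g_l$ are uniformly bounded, and their variances tend to $\|\alpha\|^2$. The inequality $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$ then gives $\mathbb E|\mathbb D_n(\alpha r_l)|\ge cn^{-1/2}$ for large $l$. The first and third terms of (17) have total expected modulus at most $3\omega(t)$. Hence
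$$s_n\ge cn^{-1/2}-3\omega(t)-o(1)\{n^{-1/2}+\omega(t)\}.$$

Adding four times the first bound to the second gives
$$5s_n\ge cn^{-1/2}+\omega(t)-o(1)\{n^{-1/2}+\omega(t)\}.$$
The $o(1)$ terms are uniform in $\rho$, so (16) completes the proof. ∎

### B.3 Proof of Theorem 3.3

**Step 1. The posterior variance.** Since $G\preceq\Lambda_\rho+n\Sigma$, the operator $\Lambda_\rho+\hat\Sigma$ lies between $(1\pm\|\Delta\|_{\rm op})(\Lambda_\rho+n\Sigma)$. By (4) and Lemma A.1, $\|\Delta\|_{\rm op}\to0$ in probability. Also $I\preceq\Lambda_\rho\preceq I/(1-\rho_0^2)$. Density of $\mathcal H$ makes $T$ injective, so for each $b>0$,
$$n\bigl(J^*\alpha,(bI+n\Sigma)^{-1}J^*\alpha\bigr)=\bigl(\alpha,nT(bI+nT)^{-1}\alpha\bigr)\to\|\alpha\|^2.$$
The claim about $nV(\rho)$ follows.

**Step 2. Part (i).** Fix $\rho_1\in(\rho_0,1)$ and put $\varepsilon=Y-\mu_{\mathrm e}(X)$. In Step 1 of Appendix B.2 we have $u=\mu_{\mathrm e}-zm_{\mathrm o}$ and $r=\varepsilon+\Theta u$. Thus
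$$F(z):=m(z)-\psi(\mu_{\mathrm e})-\mathbb D_n(\alpha\varepsilon)=-(e,u)+\mathbb D_n(\alpha\,\Theta u)-\mathbb D_n(er)+\mathrm{Rem}.$$
We show that each term has expected modulus $o(n^{-1/2})$, uniformly over $|z|=\rho_1$ and $N\ge n$.

By (14), Lemma A.2 and the hypothesis, $\mathbb E\|e\|^2=O(1/n)$. Write $u=(\mu_{\mathrm e}-z\mu_{\mathrm o})+z(\mu_{\mathrm o}-m_{\mathrm o})$. Apply (14) to the first part, and Lemma A.3 with $\|\Theta\|_{\rm op}\le1$ to the second. This gives $\mathbb E\|\Theta u\|^2\to0$, which handles $\mathbb D_n(\alpha\,\Theta u)$.

Since $h$ is bounded and $\|h\|\to0$, we have $\|\varepsilon\|_h\to0$. Hence $\mathbb E\|r\|_h^2\to0$, and (9) handles the remainder.

For the third term, truncate $\varepsilon$ at a level $L$:
$$\mathbb E\bigl[|\mathbb D_n(er)|\bigm|\mathcal D_{\mathrm o}\bigr]\le\|e\|\bigl\{Ln^{-1/2}+2\|\varepsilon1_{|\varepsilon|>L}\|+2\|\Theta u\|\bigr\}.$$
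Take expectations, multiply by $\sqrt n$, and let $n\to\infty$ and then $L\to\infty$.

For the first term, the equation $e+n(1-z^2)Te+nz^2T_{\mathrm o}e=\alpha$ gives $\|Te\|\le K(1+\Gamma_{\mathrm o})/n$. So for any $f\in L^2(P)$,
$$|(e,u)|\le\|e\|\,\|u-Tf\|+K(1+\Gamma_{\mathrm o})\|f\|/n.$$
The range of $T$ is dense. Choose $f=f_1-zf_2$ with $Tf_1$ and $Tf_2$ within $\epsilon$ of $\mu_{\mathrm e}$ and $\mu_{\mathrm o}$. Lemma A.3 gives $\limsup\sqrt n\,\mathbb E|(e,u)|\le K\epsilon$, and $\epsilon$ is arbitrary.

Finally, $F$ is holomorphic and $C(\rho)=F(\rho)-F(0)$. By Cauchy's formula, both $\sup_{\rho\le\rho_0}|F(\rho)|$ and $\sup_{0<\rho\le\rho_0}|C(\rho)|/\rho$ are at most $K\oint_{|z|=\rho_1}|F(z)|\,|dz|$. This proves (i).

**Step 3. Unfavourable directions for part (ii).** Let $n=2^j$ and $t=t_j=2^j(1-\rho^2)$. Put
$$q_j=t_j\,\omega(t_j)^2,\qquad\theta_j=\omega(2t_j)/\omega(t_j)\le1.$$
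Since $\omega$ decreases, the hypothesis makes $q_j$ unbounded. We find a subsequence with $q_j\to\infty$, and functions $g_j$ with $\|g_j\|\le1$, such that in (17)
$$(e_t,g_j)\ge c\,\omega(t),\qquad\|r\|_h\to0,\qquad\mathbb E|\mathbb D_n(e_tr)|=o(\omega(t)).\tag{19}$$
Along this subsequence $n^{-1/2}=o(\omega(t))$. Then (9), (17) and (19) give $\sqrt n\,\mathcal E_n(g_j)\to\infty$ in probability.

*Case 1: some subsequence has $q_j\to\infty$ and $\sup\theta_j<1$.* Take
$$g_j=\frac{e_t-e_{2t}}{\omega(t)}=\frac{tT(I+2tT)^{-1}e_t}{\omega(t)}.$$
Then $\|g_j\|\le1$ and $(e_t,g_j)\ge(1-\theta_j)\omega(t)$.

We have $r=Jf$, where $f=tJ^*(I+2tT)^{-1}v$ for some $v$ with $\|v\|\le1$. Thus $\|f\|_{\mathcal H}^2\le t\le n$, and (4) gives $r^2\le2nh$. Hence $\|r\|_h^2\le2\delta_n^2$.

On $\{h\le\delta_n\}$ we have $r^2\le2n\delta_n$, while $\|r1_{h>\delta_n}\|^2\le2\delta_n$. Use the variance bound for $\mathbb D_n$ on the first part and the first-moment bound on the second. This gives $\mathbb E|\mathbb D_n(e_tr)|\le3\sqrt{2\delta_n}\,\omega(t)$, and (19) holds.

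*Case 2: there is no such subsequence.* Then there is an $L$ such that $q_j\ge L$ implies $\theta_j^2\ge3/4$, and hence $q_{j+1}=2\theta_j^2q_j\ge3q_j/2$. So $q_j$ eventually grows geometrically, and therefore $\theta_j\to1$.

Since $a_{2t}-a_t=tJ^*(I+2tT)^{-1}e_t$, the spectral theorem gives
$$\|a_{2t}-a_t\|_{\mathcal H}^2\le t\{\omega(t)^2-\omega(2t)^2\}=o(q_j).$$
Summing the increments and using the geometric growth, we get $\|a_{t_j}\|_{\mathcal H}=o(\sqrt{q_j})$. Thus
$$\|e_t\|_\infty\le\|\alpha\|_\infty+\kappa\|a_t\|_{\mathcal H}=o(\sqrt n\,\omega(t)).$$

Take $g_j=e_t/\omega(t)$, so that $(e_t,g_j)=\omega(t)$. Then $\|r\|_h\le\|g_j\|_h+\delta_n\to0$ by Lemma A.1. Also $\mathbb E|\mathbb D_n(e_tr)|\le n^{-1/2}\|e_t\|_\infty=o(\omega(t))$. Again (19) holds.

**Step 4. A single observational regression.** For an integer $L\ge1$, let $O_L$ be the set of $\mu_{\mathrm o}\in L^2(P)$ such that, for some $N\ge n\ge L$,
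$$\mathbb P\bigl[\sqrt n\min\{|C(\rho)|,\,|m(\rho)-\psi(\mu_{\mathrm e})|\}>L\bigr]>1-1/L.$$
For fixed $n$ and $N$, both quantities are continuous in probability as functions of $\mu_{\mathrm o}$. Hence $O_L$ is open.

To see that it is dense, fix $g_0\in L^2(P)$, $\epsilon>0$ and $L'>8L^2/\epsilon$. By Step 3 and (15), there are $N\ge n\ge L$ and $g$ with $\|g\|\le1$ such that $\sqrt n\,|\mathcal L_{n,N}(g)|\ge L'$ with probability at least $1-1/(2L)$.

Let $\mu_{\mathrm o}=g_0+sg$, with $s$ uniform on $[0,\epsilon]$. On that event, $\sqrt n\,C(\rho)$ and $\sqrt n\{m(\rho)-\psi(\mu_{\mathrm e})\}$ are affine in $s$, with slope of modulus at least $L'$. The conditional probability that either lies in $[-L,L]$ is at most $4L/(\epsilon L')<1/(2L)$. By Fubini's theorem, $g_0+sg\in O_L$ for some $s\le\epsilon$.

By Baire's theorem, $\bigcap_LO_L$ is a dense $G_\delta$ set. For $\mu_{\mathrm o}$ in this set, both scaled quantities diverge in probability along a sequence of sample sizes. Since $V(\rho)\le V(0)=O_P(1/n)$, part (ii) follows. ∎

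### B.4 Proof of Proposition 4.1

In (i), $\alpha=Jf$ for some $f\in\mathcal H$. For a Matérn kernel, $\mathcal H$ is a Sobolev space and $f$ can be a smooth cut-off function. Hence
$$\omega(t)^2\le\|f\|_{\mathcal H}^2\sup_{\lambda\ge0}\frac{\lambda}{(1+t\lambda)^2}=\frac{\|f\|_{\mathcal H}^2}{4t}.$$

Part (ii) is (6).

For (iii), suppose that $t\omega(t)^2$ is bounded. By (5), for $t\ge2$,
$$\|a_t\|_{\mathcal H}^2+t\|a_t-1\|^2\le K\log t.\tag{20}$$
Restrict $a_t$ to the affine hull of the cube, of dimension $p\ge3$. This does not increase its RKHS norm. After a change of coordinates and of scale, the cube is centred at the origin and the kernel is $\exp(-|x-x'|^2/2)$. By Steinwart et al. (2006), the restriction has the form $\exp(-|x|^2/2)\sum_\beta c_\beta x^\beta$, with squared norm $\sum_\beta\beta!\,c_\beta^2$.

Write $\exp(|x|^2/2)=\sum_\beta b_\beta x^\beta$. Then $\beta!\,b_\beta^2=\prod_i\binom{2\gamma_i}{\gamma_i}4^{-\gamma_i}\le1$ if $\beta=2\gamma$, and $b_\beta=0$ otherwise. With $|\beta|$ denoting total degree, it follows that
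$$\sum_{|\beta|\le l/2}\beta!\,b_\beta^2\asymp l^{p/2}.\tag{21}$$

Take $t=l!$ and let $D(x)=\sum_\beta(c_\beta-b_\beta)x^\beta$. By (20), the $L^2$ norm of $D$ on the cube is at most $K^l/\sqrt{l!}$. Also $|c_\beta-b_\beta|\le Kl/\sqrt{\beta!}$ and $\beta!\ge|\beta|!\,p^{-|\beta|}$. So the terms of degree above $l$ sum to at most $K^l/\sqrt{l!}$ on the cube. The Taylor polynomial of $D$ of degree $l$ therefore has $L^2$ norm at most $K^l/\sqrt{l!}$.

Expansion in Legendre polynomials shows that each coefficient of a polynomial of degree $l$ is at most $K^l$ times its $L^2$ norm on the cube. Hence
$$\sum_{|\beta|\le l/2}\beta!\,(c_\beta-b_\beta)^2\le K^l\,\lfloor l/2\rfloor!/l!\to0.$$
With (21), this gives $\|a_t\|_{\mathcal H}^2\ge c\,l^{p/2}$ for large $l$. But (20) gives $\|a_t\|_{\mathcal H}^2\le Kl\log l$, a contradiction when $p\ge3$. ∎

### B.5 Proof of Proposition 4.2

**Step 1. Construction.** Put $\gamma=2\nu/d<1$ and choose $\epsilon>0$ with $b:=(1+\epsilon)(1+\gamma)<2$. Let $p_j\propto(j+1)^{-1-\epsilon}$, $j\ge0$, be probabilities.

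Disjoint cubes of volumes $p_j$ fit inside one large cube: round the sides up to powers of two and pack in decreasing order. Let $x_j$ be their centres and put $P\{x_j\}=p_j$. Let $\chi_j$ be a rescaled copy of one smooth bump, supported inside the $j$th cube, with $\chi_j(x_j)=1$. Define
$$k(x,x')=1+\sum_{j\ge1}p_j^{\gamma}\,\chi_j(x)\chi_j(x').$$
The functions $p_j^{\nu/d}\chi_j$ have disjoint supports and uniformly bounded $C^\nu$ norms, so $\mathcal H$ embeds in $C^\nu$. It contains the constants and each $\chi_j$ with $j\ge1$, so it is dense in $L^2(P)$.

Suppose that (3) holds for some $\rho\in(0,1)$. By Proposition 4.1(i) and (16), $\mathcal E_n(1_{\{x_0\}})=O_P(n^{-1/2})$.

**Step 2. The weights.** Let $n_j$ be the number of trial units at $x_j$, and let $D_j=\mathcal E_n(1_{\{x_j\}})$. Put $v_0=0$, $v_j=(1-\rho^2)p_j^\gamma$ for $j\ge1$, and $\beta=(1-\rho^2)\sum_jD_j$.

The linear equations defining $w$ say that a unit at $x_j$ has weight $\beta+v_jD_j$. Therefore
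$$D_j=\frac{p_j-n_j\beta}{1+n_jv_j}.$$
Since $D_0=O_P(n^{-1/2})$ and $n_0/n=p_0+O_P(n^{-1/2})$, we get $n\beta=1+O_P(n^{-1/2})$. Consequently
$$F:=\sum_j\frac{p_j-n_j/n}{1+n_jv_j}\quad\text{satisfies}\quad|F|\le\frac{|\beta|}{1-\rho^2}+|n\beta-1|=O_P(n^{-1/2}).\tag{22}$$

**Step 3. A contradiction.** Let $n_j'$ count the units at $x_j$ other than a given unit, so that $n_j'\sim\mathrm{Bin}(n-1,p_j)$. If the given unit is at $x_j$, removing it from the counts changes $F$ by at most $p_j/(n_j'+1)+1/n$. Since $\mathbb E(n_j'+1)^{-2}\le2/(np_j)^2$, the Efron–Stein inequality gives $\operatorname{Var}F\le6/n$. With (22), this forces $\mathbb EF=O(n^{-1/2})$.

On the other hand, the identity $\mathbb E[n_jf(n_j)]=np_j\mathbb Ef(n_j'+1)$ and Jensen's inequality give
$$\mathbb EF=\sum_j\mathbb E\frac{p_j(1-p_j)v_j}{(1+n_j'v_j)\{1+(n_j'+1)v_j\}}\ge\sum_j\frac{p_j(1-p_j)v_j}{(2+np_jv_j)^2}.$$
Since $p_jv_j\asymp j^{-b}$, the terms with $j\ge n^{1/b}$ contribute at least $c\,n^{1/b-1}$. As $b<2$, this is not $O(n^{-1/2})$. ∎
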